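# When Do Coupled Q-Estimators Converge? An Exact Criterion for Double Q-learning and Its Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double $Q$-learning and its ensemble variants choose the bootstrap action with one estimator and evaluate it with another. The resulting target is discontinuous, and convergence has been established one algorithm at a time. This paper gives a necessary and sufficient condition for all rules with linear selection and evaluation. Each rule has a radius $\rho\le2$ that does not depend on the environment. If $\gamma\rho<1$, the rule converges on every finite Markov decision process with discount factor $\gamma$, with an explicit finite-time bound. If $\gamma\rho>1$, it has a spurious equilibrium on some finite process. The criterion separates two architectures that are both sound with two estimators. Double $Q$-learning converges on every network of estimators. Simultaneous double $Q$-learning converges on an undirected graph if and only if the graph has no induced path on four vertices. On every other graph, it can settle permanently on suboptimal actions. We also classify all weighted directed networks and compute $\rho$ for every deterministic assignment of selectors and evaluators.

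## 1. Introduction

$Q$-learning [2] bootstraps from the largest of several noisy action values and therefore tends to overestimate. Double $Q$-learning [3] counters this bias with two estimators. Each selects an action and asks the other for its value. Na and Lee [1] exchanged these roles in simultaneous double $Q$-learning (SDQ), where each estimator asks the other for an action and evaluates it itself. They proved a finite-time bound by viewing SDQ as a switching system and controlling the difference between the estimators.

Both designs have been used with larger ensembles [4–7]. Given $m$ estimators and a row-stochastic matrix $W$ that says who consults whom, the bootstrap value of estimator $i$ at the next state $s'$ is

$$\text{cross-evaluation:}\qquad \sum_j W_{ij}\,Q^j\big(s',\arg\max_a Q^i(s',a)\big),\tag{1}$$

$$\text{cross-selection:}\qquad \sum_j W_{ij}\,Q^i\big(s',\arg\max_a Q^j(s',a)\big).\tag{2}$$

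Double $Q$-learning is the simplest case of (1), and SDQ is the simplest case of (2). Both targets equal the usual maximum when the estimators agree, so $Q^*$ is always a fixed point. Whether the estimators come to agree is a separate matter. This paper asks which ways of coupling them learn $Q^*$ in every environment.

The main contributions are as follows.

(a) **An exact criterion.** For every rule built from linear selectors and evaluators, one number $\rho$ determines the critical discount factor $1/\rho$ (Theorem 1). Below it, we give a finite-time bound (Theorem 4).

(b) **A classification of networks.** Rule (1) converges for every $W$. Rule (2) converges if and only if $W$ passes a polynomial-time merging test (Theorem 2). For example, a ring of four SDQ estimators always converges, while a ring of five can fail.

(c) **A formula for deterministic couplings.** If each estimator has one selector and one evaluator, then $\rho$ is the spectral radius of an explicit matrix (Theorem 3).

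(d) **A limit on simultaneous updates.** Every convergent rule whose estimators share all samples and use averaged targets merges with ordinary $Q$-learning along the sample path (Corollary 2). Any reduction in bias is therefore transient.

## 2. Related works

Van Hasselt [3] proved convergence of double $Q$-learning by first showing that the two estimators approach each other. The finite-time analyses [9,10] and the analysis of SDQ [1] have the same two stages. We keep this outline. Our converse shows that, for all discount factors to be covered, the first stage must be achievable with a suitable measure of disagreement.

Lan et al. [11] give a sufficient condition for ensembles whose common target is nonexpansive in the maximum norm. Targets (1) and (2) are discontinuous in general and lie outside that condition. Multi $Q$-learning [4], cross $Q$-learning [5] and ensemble bootstrapped $Q$-learning [6] use (1) on the complete graph. The decoupling step of [7] has the form (2). Cross-validation estimators of a maximum are studied in [8]. We know of no earlier necessary and sufficient condition for such couplings.

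The switching system view of $Q$-learning comes from [12]. Related stability analyses, such as [13], study the matrices of a given environment, whereas our radius concerns all environments at once. It is modeled on the joint spectral radius [14], and Lemma 2 adapts a standard argument of nonlinear Perron–Frobenius theory [15].

Williams and Baird [16] showed that asynchronous policy iteration can fail under a specially chosen order of updates. The failures below occur under i.i.d. sampling with equal update rates.

## 3. Preliminaries

### 3.1 Markov decision problem

A finite Markov decision process (MDP) has states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, rewards $|r(s,a,s')|\le1$ with means $R(s,a)$, and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$. The optimal action-value function solves
$$Q^*(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q^*(s',a').$$

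### 3.2 Assumptions and definitions

**Assumption 1.** As in [1], the pairs $(s_k,a_k)$ are drawn independently from a distribution $d$ with $d_{\min}=\min_{s,a} d(s,a)>0$. Each is followed by a fresh next state $s_k'$ and a reward $r_k$.

**Assumption 2.** The step-sizes $\alpha_k\in(0,1]$ are deterministic. Unless a constant step-size is specified, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

**Assumption 3.** Every initial estimator satisfies $\|Q_0^i\|_\infty\le H$.

We collect the $m\ge2$ estimates at one pair into a vector $Q(s,a)\in\mathbb R^m$. Superscripts denote its coordinates, and $\mathbf 1$ is the all-ones vector. The span $\operatorname{sp}(z)=\max_i z^i-\min_i z^i$ is a norm on the *disagreement space* $X=\mathbb R^m/\mathbb R\mathbf 1$. Its unit ball is $B$. We use the same symbol for a vector and its class in $X$.

A *gauge* is a convex, positively homogeneous function $\nu$ on $X$ such that $\operatorname{sp}\le\nu\le C\operatorname{sp}$ for some constant $C$. It need not satisfy $\nu(-z)=\nu(z)$.

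## 4. Coupled Q-learning

### 4.1 Algorithm

A *rule* consists of distinct probability vectors $c_1,\dots,c_n\in\mathbb R^m$, called selectors, and nonnegative $m\times m$ matrices $M_1,\dots,M_n$ whose sum $M$ is row-stochastic.

Before the $k$th sample is drawn, selector $\ell$ names an action $a_{k,\ell}(s)$ at each state, aiming to maximize $c_\ell\cdot Q_k(s,a)$. The target and the update are

$$F_k(s)=\sum_\ell M_\ell\,Q_k(s,a_{k,\ell}(s)),$$

$$Q^i_{k+1}(s_k,a_k)=Q^i_k(s_k,a_k)+\alpha_k\zeta_k^i\big(r_k+\gamma F^i_k(s_k')-Q^i_k(s_k,a_k)\big).\tag{3}$$

Other entries are unchanged. The mask $\zeta_k\in\{0,1\}^m$ is independent of the past and of the current sample, and each coordinate has the same mean $p>0$. Simultaneous updates have $p=1$. Updating one uniformly chosen estimator gives $p=1/m$.

We call $F_k^i$ the *averaged* target. It may be replaced by a *sampled* target $Q_k^j(s_k',a_{k,\ell}(s_k'))$, where $(\ell,j)$ is drawn independently with probability $(M_\ell)_{ij}$.

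Let
$$\varepsilon_k=\max_{s,\ell}\Big[\max_a c_\ell\cdot Q_k(s,a)-c_\ell\cdot Q_k(s,a_{k,\ell}(s))\Big].$$
A run is *greedy* if $\varepsilon_k=0$ for all $k$, and *asymptotically greedy* if $\varepsilon_k\to0$ almost surely.

**Definition 1.** A rule is *convergent at $\gamma$* if, on every finite MDP with discount factor $\gamma$, every asymptotically greedy run satisfies $Q_k^i\to Q^*$ almost surely for all $i$. It is *convergent* if this holds for every $\gamma\in(0,1)$.

**Definition 2.** An *equilibrium* is an array $\bar Q$, with actions $a_\ell(s)\in\arg\max_a c_\ell\cdot\bar Q(s,a)$, such that
$$\bar Q(s,a)=R(s,a)\mathbf 1+\gamma\sum_{s'}P(s'|s,a)\sum_\ell M_\ell\bar Q(s',a_\ell(s')).\tag{4}$$
It is *spurious* if $\bar Q\ne Q^*\mathbf 1$. A *trap* is a spurious equilibrium in which all the maximizers are unique.

**Proposition 1.** *At a spurious equilibrium $\bar Q$, some selected action is suboptimal, and some asymptotically greedy run converges to $\bar Q$ almost surely.*

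*If $\bar Q$ is a trap, there are a neighborhood of $\bar Q$ and a constant $c$ with the following property. Every greedy run started in the neighborhood keeps the equilibrium actions forever and converges to $\bar Q$, with probability at least $1-c\sum_k\alpha_k^2$.*

The proof is in Appendix A.3. A trap thus defeats the exactly greedy algorithm, however it breaks ties.

### 4.2 Convergence criterion

A *configuration* is a tuple $q=(q_1,\dots,q_n)$ of vectors in $\mathbb R^m$ such that
$$c_\ell\cdot q_\ell\ge c_\ell\cdot q_h\qquad\text{for all }\ell,h.$$
It records the value vectors of the selected actions at one state. It is *strict* if the inequality is strict whenever $q_h\ne q_\ell$. Its *target* is $F(q)=\sum_\ell M_\ell q_\ell$.

**Definition 3.** The *radius* $\rho$ of a rule is the infimum of the $\lambda\ge0$ for which some gauge satisfies
$$\nu(F(q))\le\lambda\max_\ell\nu(q_\ell)\qquad\text{for every configuration }q.\tag{5}$$

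**Theorem 1.** *Every rule has $\rho\le2$.*

*(i) If $\gamma\rho<1$, the rule is convergent at $\gamma$.*

*(ii) If $\gamma\rho>1$, some finite MDP with discount factor $\gamma$ has a spurious equilibrium.*

*Consequently, the following are equivalent: the rule is convergent; $\rho\le1$; no finite MDP has a spurious equilibrium.*

The proof is in Appendices A.1 and B. The last equivalence means that cycling never has to be excluded separately. A rule that fails in any way on one MDP has a wrong fixed point on another.

### 4.3 Networks of estimators

Rules (1) and (2) use the coordinate vectors as selectors. For a row-stochastic $W$, define the following test.

**Merging test.** Start with the partition of $\{1,\dots,m\}$ into singletons. For a class $I$ and $\tau\notin I$, let $W_{I\tau}$ be the common value of $W_{i\tau}$ over $i\in I$. For distinct classes, draw an arc
$$I\to J\quad\text{if}\quad W_{I\tau}\ge W_{J\tau}\ \text{ for all }\tau\notin I\cup J.\tag{6}$$
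While there is a directed cycle, merge its classes and redraw the arcs.

The values $W_{I\tau}$ remain well defined, because the inequalities around a cycle are equalities for every $\tau$ outside its union. Call $W$ *mergeable* if one class remains. The proof of the next theorem shows that this outcome does not depend on which cycles are chosen.

**Theorem 2.** *Let $W$ be row-stochastic.*

*(i) Cross-evaluation (1) is convergent.*

*(ii) Cross-selection (2) is convergent if and only if $W$ is mergeable.*

*(iii) If $W$ is not mergeable, then for every $\gamma$ sufficiently close to one, cross-selection has a spurious equilibrium on a finite MDP with two actions. This equilibrium can be made a trap if $W$ is symmetric or if the test makes no merge.*

**Corollary 1.** *Let $G$ be an undirected graph. Put $W_{ij}=\beta>0$ on its edges, zero on its non-edges, and $W_{ii}=1-\beta\deg(i)\ge0$. Cross-selection is convergent if and only if $G$ has no induced path on four vertices. Otherwise it has a trap on a two-action MDP for every $\gamma$ sufficiently close to one.*

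The proofs are in Appendix C. Complete graphs, stars and complete multipartite graphs are safe. Rings with at least five vertices and paths with at least four vertices are not.

### 4.4 Deterministic couplings

Given maps $\varphi,\sigma$ from $\{1,\dots,m\}$ to itself, let estimator $i$ bootstrap from
$$Q^{\varphi(i)}\big(s',\arg\max_aQ^{\sigma(i)}(s',a)\big).$$
Define a nonnegative matrix $N$ on ordered pairs of distinct indices by
$$(Nv)(i,j)=\begin{cases}v(\varphi(i),\varphi(j)),&\sigma(i)=\sigma(j),\\ v(\varphi(i),\sigma(j))+v(\sigma(j),\varphi(j)),&\sigma(i)\ne\sigma(j),\end{cases}$$
with the convention $v(i,i)=0$.

**Theorem 3.** *The radius of this rule is the spectral radius of $N$. If $N$ is irreducible and $\gamma\rho>1$, some finite MDP with discount factor $\gamma$ has a trap.*

The proof is in Appendix D. Three estimators already suffice for failure. With indices modulo three, take $\varphi(i)=i+1$ and $\sigma(i)=-i$. Then $N$ is irreducible and $\rho^4=\rho^3+1$. The rule converges on every MDP when $\gamma<1/\rho\approx0.7245$, and it has a trap for every larger $\gamma$.

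### 4.5 Finite-time error bounds

**Theorem 4.** *Suppose a gauge with $\operatorname{sp}\le\nu\le C\operatorname{sp}$ satisfies (5) with $1\le\lambda<1/\gamma$. Consider a greedy run with constant step-size $\alpha$. Fix $T\ge1$ and $\delta\in(0,1)$, and put $\Lambda=\ln(2m|\mathcal S||\mathcal A|T/\delta)$. With probability at least $1-\delta$,*
$$\max_i\|Q_T^i-Q^*\|_\infty\le\frac{36C\sqrt{\alpha\Lambda}}{(1-\gamma)^2(1-\gamma\lambda)}+\frac{6C}{(1-\gamma)^2}\,e^{-\alpha p\,d_{\min}(1-\gamma\lambda)\lfloor T/2\rfloor}.$$

**Corollary 2.** *Run any convergent rule greedily, with $p=1$, averaged targets and a constant step-size. Let $Q_k^\circ$ be ordinary $Q$-learning with the same samples and step-size. Then $\|Q_k^i-Q_k^\circ\|_\infty\to0$ exponentially fast, almost surely, for every $i$.*

The proofs are in Appendix A.2. Corollary 2 includes SDQ. Such rules inherit the steady-state bias of $Q$-learning, which can be of order $\sqrt\alpha$ when optimal actions are tied [19].

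#### 4.5.1 Comparative convergence analysis

Table 1 lists gauges that satisfy (5) with $\lambda=1$. They are verified in Appendix D.2.

**Table 1.** Gauges for standard rules.

| Rule | Selector of $i$ | Evaluator of $i$ | $\nu(z)$ | $C$ |
|---|---|---|---|---|
| Double $Q$-learning [3] | itself | the other | $\operatorname{sp}(z)$ | $1$ |
| SDQ [1] | the other | itself | $\operatorname{sp}(z)$ | $1$ |
| Ensembles of [4–6] | itself | the others, uniformly | $\sum_j(\max z-z^j)$ | $m-1$ |
| Rule of [7] with a uniform partner | a random other | itself | $\operatorname{sp}(z)$ | $1$ |
| Cross-validation, after [8] | mean of the others | itself | $\sum_j(z^j-\min z)$ | $m-1$ |

For SDQ, the non-decaying term in Theorem 4 is $36\sqrt{\alpha\Lambda}/(1-\gamma)^3$. The corresponding term in the expected error bound of [1] is $120\sqrt\alpha\,|\mathcal S||\mathcal A|/(d_{\min}^{9/2}(1-\gamma)^{11/2})$. We do not claim that the powers in Theorem 4 are optimal for any particular rule.

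## 5. Framework for convergence analysis

### 5.1 Switching system model

Write $x=(s,a)$ and $d_x=p\,d(x)$. All iterates of (3) are bounded by $H$. Separating the conditional mean of the update gives
$$Q_{k+1}(x)=(1-\alpha_kd_x)Q_k(x)+\alpha_kd_x\big(R(x)\mathbf 1+\gamma(PF_k)(x)\big)+\alpha_k\xi_k(x).$$
Each $\xi_k^i(x)$ is a martingale difference bounded by $4H$, with conditional variance at most $4H^2d_x$.

Following [17], define $w_0=0$ and $w_{k+1}(x)=(1-\alpha_kd_x)w_k(x)+\alpha_k\xi_k(x)$. Then $Y_k=Q_k-w_k$ satisfies
$$Y_{k+1}(x)=(1-\alpha_kd_x)Y_k(x)+\alpha_kd_x\big(R(x)\mathbf 1+\gamma(PF_k)(x)\big).\tag{7}$$

### 5.2 Error system

Read in $X$, equation (7) has no reward term. It is the analogue for $m$ estimators of the error system in [1]. Its targets obey the following inequality.

**Lemma 1.** *Every configuration satisfies*
$$q_h^i-q_\ell^j\le(q_h^i-c_\ell\cdot q_h)+(c_\ell\cdot q_\ell-q_\ell^j).\tag{8}$$
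*Hence all its entries lie in an interval of length $2\max_\ell\operatorname{sp}(q_\ell)$, and $\rho\le2$.*

*Proof.* Inequality (8) restates $c_\ell\cdot q_h\le c_\ell\cdot q_\ell$. Each bracket is at most the span of its vector. Each coordinate of $F(q)$ is an average of entries of the configuration, so (5) holds with $\nu=\operatorname{sp}$ and $\lambda=2$. ∎

We also need a device for removing ties. Identify $X$ with $\mathbf 1^\perp$, and let $L\subseteq X$ be a subspace. Let $\hat c_\ell$ be the orthogonal projection of $c_\ell$ onto $L$, and put $q_\ell^L=\hat c_\ell-\frac12\|\hat c_\ell\|_2^2\mathbf 1$. Then
$$c_\ell\cdot q_\ell^L-c_\ell\cdot q_h^L=\tfrac12\|\hat c_\ell-\hat c_h\|_2^2.\tag{9}$$
We say that $L$ *separates the selectors* if the $\hat c_\ell$ are distinct. The whole space $X$ always does.

### 5.3 Set-valued comparison system

A configuration is *over* $K\subseteq X$ if the class of every $q_\ell$ lies in $K$. For nonempty compact $K$, define
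$$\Phi(K)=\operatorname{conv}\{F(q):q\text{ is a configuration over }K\}\subseteq X.$$

This map is monotone and positively homogeneous. Constant configurations give $MK\subseteq\Phi(K)$. Adding the same vector to every $q_\ell$ preserves the configuration inequalities, so
$$\Phi(K+z)=\Phi(K)+Mz.\tag{10}$$

By Lemma 1, configurations over a bounded set are bounded up to a common multiple of $\mathbf 1$. With Carathéodory's theorem, this shows that $\Phi(K)$ is compact. It also gives *closedness*: if $K_t\to K$ in Hausdorff distance, every limit of points of $\Phi(K_t)$ belongs to $\Phi(K)$.

Write $|K|=\max_{z\in K}\operatorname{sp}(z)$.

**Lemma 2.** *If $0<\lambda<\rho$, there is a compact convex $K$ with $0\in K\ne\{0\}$ and $\lambda K\subseteq\Phi(K)$. Moreover,*
$$\rho=\lim_{t\to\infty}|\Phi^t(B)|^{1/t}.\tag{11}$$

*Proof.* Let $K_0=B$ and $K_{t+1}=\operatorname{conv}(B\cup\lambda^{-1}\Phi(K_t))$. These sets increase.

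Suppose they are bounded, and let $K_\infty$ be the closure of their union. Since $B\subseteq K_t$, for each $\theta\in(0,1)$ we have $\theta K_\infty\subseteq K_t$ for large $t$. Thus $\theta\Phi(K_\infty)\subseteq\lambda K_\infty$, and hence $\Phi(K_\infty)\subseteq\lambda K_\infty$. A multiple of the Minkowski functional of $K_\infty$ is then a gauge satisfying (5). This contradicts $\lambda<\rho$.

Therefore $|K_t|\to\infty$. By the Blaschke selection theorem, a subsequence of $K_t/|K_t|$ converges to a compact convex $K$ with $0\in K$ and $|K|=1$. Divide the inclusion $K_t\subseteq K_{t+1}$ by $|K_t|$ and pass to the limit. Closedness and $0\in\Phi(K)$ give $K\subseteq\lambda^{-1}\Phi(K)$.

It follows that $|\Phi^t(B)|\ge\lambda^t$ for every $\lambda\in(0,\rho)$. For every $\lambda>\rho$, iterating (5) gives $|\Phi^t(B)|\le C\lambda^t$. This proves (11). ∎

## 6. Analysis process

### 6.1 Overall plans

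**Step 1.** A gauge makes the error system contract. Each estimator then follows $Q$-learning up to a small disturbance (Appendix A).

**Step 2.** An expanding set is turned into an MDP. Configurations become states, convex weights become transition probabilities, and leftover multiples of $\mathbf 1$ become rewards (Appendix B).

**Step 3.** For networks, we either bound $\Phi^t(B)$ polynomially or exhibit an expanding ball (Appendix C).

**Step 4.** For deterministic couplings, we compute the growth of $\Phi^t(B)$ exactly (Appendix D).

## 7. Conclusion

Whether coupled $Q$-estimators learn $Q^*$ in every environment is decided by the radius of their coupling. Consulting other estimators for values is safe on every network. Consulting them for actions is safe exactly on the mergeable networks.

Three questions remain open. First, the single discount factor $\gamma=1/\rho$ is not decided, although this does not affect the classification of convergent rules. Second, outside the cases in which we construct traps, the counterexample is an asymptotically greedy run, and we do not show that an exactly greedy run fails. Third, unequal update rates and nonlinear evaluators are not covered.

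## Appendix A. Convergence of the stochastic system

**Lemma 3.** *Let $0\le\kappa<1$ and $b\ge0$. Suppose $u_k(x)\ge0$ and, for $k_0\le k<k_1$,*
$$u_{k+1}(x)\le(1-\alpha_kd_x)u_k(x)+\alpha_kd_x(\kappa\|u_k\|_\infty+b).$$
*Then*
$$\|u_{k_1}\|_\infty\le\frac b{1-\kappa}+\|u_{k_0}\|_\infty\exp\Big(-p\,d_{\min}(1-\kappa)\sum_{k=k_0}^{k_1-1}\alpha_k\Big).$$

*Proof.* If $\|u_k\|_\infty\le b/(1-\kappa)+v$ with $v\ge0$, then $u_{k+1}(x)\le b/(1-\kappa)+(1-\alpha_kd_x(1-\kappa))v$. The claim follows by induction. ∎

Each coordinate of the filtered noise satisfies
$$\mathbb E[w_{k+1}^2\mid\text{past}]\le(1-\alpha_kd_x)w_k^2+4H^2\alpha_k^2.\tag{12}$$
Under Assumption 2, supermartingale convergence shows that $w_k^2$ converges and $\sum_k\alpha_kw_k^2<\infty$. Hence $w_k\to0$ almost surely.

### A.1 Proof of Theorem 1(i)

Choose $\lambda\ge1$ with $\kappa=\gamma\lambda<1$ and a gauge satisfying (5). The selected vectors at a state violate the configuration inequalities by at most $\varepsilon_k$. By (9), adding a fixed multiple of $\varepsilon_kq^X$ makes them a configuration. Therefore
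$$\nu(F_k(s))\le\lambda\max_a\nu(Q_k(s,a))+C'\varepsilon_k,$$
where $C'$ depends only on the rule, the gauge and $\lambda$.

Apply $\nu$ to (7). The quantity $u_k(x)=\nu(Y_k(x))$ satisfies
$$u_{k+1}(x)\le(1-\alpha_kd_x)u_k(x)+\alpha_kd_x\big(\kappa\|u_k\|_\infty+2C\kappa\|w_k\|_\infty+C'\varepsilon_k\big).\tag{13}$$
Lemma 3, started at arbitrarily late times, gives $u_k\to0$. Thus $\Delta_k=\max_x\operatorname{sp}(Q_k(x))\to0$.

Next,
$$\big|F_k^i(s)-\max_aQ_k^i(s,a)\big|\le2\Delta_k+\varepsilon_k.\tag{14}$$
Indeed, $F_k^i(s)$ is an average of entries $Q_k^j(s,a_{k,\ell}(s))$. Each is within $\Delta_k+\varepsilon_k$ of $\max_ac_\ell\cdot Q_k(s,a)$, which is within $\Delta_k$ of $\max_aQ_k^i(s,a)$.

Subtract the Bellman equation from (7). The quantity $v_k(x)=|Y_k^i(x)-Q^*(x)|$ satisfies
$$v_{k+1}(x)\le(1-\alpha_kd_x)v_k(x)+\alpha_kd_x\gamma\big(\|v_k\|_\infty+\|w_k\|_\infty+2\Delta_k+\varepsilon_k\big).\tag{15}$$
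Lemma 3 gives $v_k\to0$, so $Q_k^i\to Q^*$. ∎

### A.2 Proofs of Theorem 4 and Corollary 2

*Theorem 4.* If $\alpha\Lambda>1$, the bound exceeds the trivial bound $2H$. Assume $\alpha\Lambda\le1$.

A coordinate of $w_k$ is a sum of martingale differences bounded by $4H\alpha$, with total conditional variance at most $4H^2\alpha$. By Freedman's inequality [20], its absolute value exceeds $\sqrt{8H^2\alpha\Lambda}+\frac83H\alpha\Lambda$ with probability at most $2e^{-\Lambda}$. A union bound gives, with probability at least $1-\delta$,
$$\omega:=\max_{k\le T}\|w_k\|_\infty\le6H\sqrt{\alpha\Lambda}.$$

Put $\kappa=\gamma\lambda$, $k_0=\lfloor T/2\rfloor$ and $E=e^{-\alpha p\,d_{\min}(1-\kappa)k_0}$. Since $\|u_0\|_\infty\le2CH$ and $\varepsilon_k=0$, inequality (13) and Lemma 3 give
$$\Delta_k\le\Delta:=\frac{2C\omega}{1-\kappa}+2CHE\qquad(k_0\le k\le T).$$
Apply Lemma 3 to (15) from time $k_0$, where $\|v_{k_0}\|_\infty\le2H+\omega$. This yields
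$$\|Q_T^i-Q^*\|_\infty\le\omega+\gamma H(\omega+2\Delta)+(2H+\omega)E\le\frac{6CH\omega}{1-\kappa}+6CH^2E.$$
Substituting the bound on $\omega$ completes the proof. ∎

*Corollary 2.* By Theorem 1, $\rho\le1$, so some gauge satisfies (5) with $\gamma\lambda<1$. Fix $i$, and set
$$U_k(x)=\max\big\{|Q_k^i(x)-Q_k^\circ(x)|,\ 4H\nu(Q_k(x))\big\},\qquad\kappa'=\max\{\gamma\lambda,(1+\gamma)/2\}.$$
The common reward cancels in both terms. From (3), (5) and (14), the updated pair $x$ satisfies
$$U_{k+1}(x)\le(1-\alpha)U_k(x)+\alpha\kappa'\|U_k\|_\infty.$$
So $\|U_k\|_\infty$ never increases. It shrinks by a factor of at most $1-\alpha(1-\kappa')$ over each period in which all pairs are visited. The lengths of successive periods are i.i.d. with finite mean, which proves the claim. ∎

### A.3 Proof of Proposition 1

With the actions fixed, the right side of (4) is a $\gamma$-contraction. If all these actions were optimal, its unique fixed point would be $Q^*\mathbf 1$. So one of them is suboptimal.

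Run (3) with the actions frozen at $a_\ell(s)$. Subtracting (4) from (7) and applying Lemma 3 gives $Q_k\to\bar Q$ almost surely, together with
$$\sup_k\|Q_k-\bar Q\|_\infty\le\|Q_0-\bar Q\|_\infty+H\sup_k\|w_k\|_\infty.$$
The frozen actions are greedy at $\bar Q$, so this run is asymptotically greedy.

For a trap, let $g>0$ be the smallest margin by which a selected action wins. A greedy run coincides with the frozen run as long as its distance from $\bar Q$ is less than $g/2$. This holds forever if $\|Q_0-\bar Q\|_\infty<g/4$ and $\sup_k\|w_k\|_\infty\le g/(4H)$.

By (12), $w_k^2+4H^2\sum_{j\ge k}\alpha_j^2$ is a nonnegative supermartingale for each coordinate. The maximal inequality and a union bound show that the condition on $w_k$ fails with probability at most $64m|\mathcal S||\mathcal A|H^4g^{-2}\sum_k\alpha_k^2$. ∎

## Appendix B. Construction of spurious equilibria

**Lemma 4.** *Let $L\ne\{0\}$ be a subspace of $X$, and let $K\subseteq L$ be compact with nonempty interior in $L$. Let $\mathcal C$ be a family of configurations over $K$ whose targets lie in $L$. Suppose*
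$$K\subseteq\operatorname{int}_L\big(\gamma\operatorname{conv}F(\mathcal C)\big).\tag{16}$$
*Then some finite MDP with discount factor $\gamma$ has a spurious equilibrium. If the configurations are strict, it is a trap. If each contains at most two distinct vectors, two actions suffice.*

*Proof.* Each point of $K$ is interior to $\gamma$ times the convex hull of finitely many targets. By compactness, we may assume that $\mathcal C$ is finite.

Take $\mathcal C$ as the state space. The actions at a state are the distinct vectors in its configuration, and $\bar Q(s,a)$ is the vector itself. To give all states the same number of actions, add actions with vector $q_1-\mathbf 1$. Every selector strictly prefers $q_1$ to these. Selector $\ell$ chooses $q_\ell$, which is greedy by the definition of a configuration.

The class of $\bar Q(s,a)$ lies in $K$. By (16), there are convex weights $P(\cdot|s,a)$ such that
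$$\bar Q(s,a)-\gamma\sum_{s'\in\mathcal C}P(s'|s,a)F(s')\in\mathbb R\mathbf 1.$$
Define $R(s,a)$ as the coefficient of $\mathbf 1$, and use it as a deterministic reward. Then (4) holds. Multiplying $\bar Q$ and $R$ by a small positive constant ensures $|R|\le1$.

If all the vectors $\bar Q(s,a)$ were multiples of $\mathbf 1$, every configuration would be constant. Every target would then vanish in $X$, contradicting (16). So the equilibrium is spurious. The remaining claims follow from the construction. ∎

The scaling can place $\bar Q$ arbitrarily close to zero. A uniform random initialization around zero then reaches the neighborhood in Proposition 1 with positive probability.

**Proof of Theorem 1(ii).** Choose $1/\gamma<\lambda<\rho$ and take $K$ from Lemma 2. The set $\lambda^{-1}\Phi(K)$ contains $K$ and has the same properties. After finitely many such replacements, $K$ and $\Phi(K)$ span the same subspace $L\ne\{0\}$.

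Since $MK\subseteq\Phi(K)$, we have $ML\subseteq L$. The matrix $M$ does not increase the span, so $I-\gamma M$ is invertible on $L$. Choose $y\in\operatorname{int}_LK$ and let $z\in L$ solve
$$z-\gamma Mz=(\gamma\lambda-1)y.$$
By (10) and the convexity of $K$,
$$\gamma\Phi(K+z)\supseteq\gamma\lambda K+\gamma Mz=(K+z)+(\gamma\lambda-1)(K-y).$$
The set $K-y$ is a neighborhood of zero in $L$, and $\Phi(K+z)\subseteq L$. Hence Lemma 4 applies to $K+z$ and the family of all configurations over it.

The equivalences in Theorem 1 now follow from (i), (ii) and Proposition 1. ∎

**Lemma 5.** *For this subspace $L$, every configuration over $L$ has its target in $L$. If $L$ separates the selectors, the equilibrium can be made a trap.*

*Proof.* If $q$ is a configuration over $L$, then $(y+\eta q_\ell)_\ell$ is a configuration over $K$ for small $\eta>0$. Its target $My+\eta F(q)$ lies in $L$, and so does $F(q)$.

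Now add $\eta q^L$ to each of the finitely many configurations used in Lemma 4. By (9), they become strict. Their vectors and targets move by $O(\eta)$ within $L$. For small $\eta$, (16) therefore holds for a compact neighborhood of $K+z$ that contains the new vectors. Apply Lemma 4 again. ∎

## Appendix C. Detailed analysis of networks

Put $D_t(i,j)=\max\{z^i-z^j:z\in\Phi^t(B)\}$. These numbers are nonnegative and satisfy the triangle inequality. By (11), a polynomial bound on all of them implies $\rho\le1$.

### C.1 Proof of Theorem 2(i)

For cross-evaluation, $F^i=(Wq_i)^i$. Define the convex function $g(z)=\max_i(z-Wz)^i$ on $X$. Let $\bar g=\max_\ell g(q_\ell)$. Then
$$F^j\ge q_j^j-\bar g\ge q_i^j-\bar g\qquad\text{for all }i,j.\tag{17}$$
Averaging over $j$ with weights $W_{ij}$ gives $(WF)^i\ge F^i-\bar g$, that is,
$$g(F)\le\bar g.\tag{18}$$
Since $g\le1$ on $B$, we have $g\le1$ on every $\Phi^t(B)$.

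Let $\mathcal R$ contain one index from each recurrent class of the Markov chain $W$. Let $h$ be the largest expected time to hit $\mathcal R$. If $g(z)\le1$, then $z$ evaluated along the chain, plus the elapsed time, is a submartingale. Optional stopping gives
$$\max_i z^i\le\max_{j\in\mathcal R}z^j+h.$$
It also gives $z^l\le z^j+h$ when $l$ lies in the recurrent class of $j\in\mathcal R$.

Take a configuration over $\Phi^t(B)$ and $j\in\mathcal R$. The last inequality gives $F^j\le q_j^j+h$, while (17) gives $F^i\ge q_j^i-1$. Hence $D_{t+1}(j,i)\le D_t(j,i)+h+1$ for every $i$. Therefore $|\Phi^t(B)|\le(t+1)(h+1)$ and $\rho\le1$. ∎

### C.2 Mergeable networks converge

For cross-selection, $F^i=\sum_\ell W_{i\ell}q_\ell^i$. We show by induction over the merges that $D_t(i,j)$ is polynomially bounded whenever $i$ and $j$ share a class. This is trivial for singletons. Let $b_t$ bound these quantities for the current partition.

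Suppose $I\to J$, with $i\in I$ and $j\in J$. Draw $h$ from row $i$ of $W$ and $\ell$ from row $j$, under a maximal coupling. Then $F^i-F^j=\mathbb E[q_h^i-q_\ell^j]$. If $h\ne\ell$, then $W_{j\ell}>W_{i\ell}$, so (6) forces $\ell\in I\cup J$.

For a configuration over $\Phi^t(B)$, the case $h=\ell$ contributes at most $D_t(i,j)$. In the other case, (8) gives
$$q_h^i-q_\ell^j\le D_t(i,\ell)+D_t(\ell,j)\le D_t(i,j)+2b_t.$$
Consequently,
$$D_{t+1}(i,j)\le D_t(i,j)+2b_t.\tag{19}$$
Thus $D_t$ is polynomially bounded along every arc. The triangle inequality extends this to all pairs in the union of a directed cycle, which completes the induction. If one class remains, then $\rho\le1$. ∎

### C.3 All other networks fail

Suppose the test stops with at least two classes, so that the arcs form no cycle. Let $L\subseteq X$ consist of the vectors that are constant on each class. Represent them with one coordinate per class, normalized to sum to zero, and use the Euclidean norm in these coordinates.

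By acyclicity, there is $z_0\in L$ with $z_0^J-z_0^I\ge4$ for every arc $I\to J$. Let $K$ be the unit ball of $L$ centered at $z_0$. At a unit vector $y\in L$, its support function is $h_K(y)=y\cdot z_0+1$, attained at $z=z_0+y$.

**Claim.** If $h_K(y)\ge0$, some configuration over $K$ with two distinct vectors has a target $F\in L$ with $y\cdot F>h_K(y)$.

Suppose that $I\to J$ whenever $y^I>0>y^J$. Then $y$ is a nonnegative combination of the differences of unit vectors $e_I-e_J$ along arcs, with total weight $\|y\|_1/2\ge1/2$. This gives $y\cdot z_0\le-2$, contradicting $h_K(y)\ge0$.

Hence there are classes $I,J$ and an index $\tau\notin I\cup J$ such that
$$y^I>0>y^J,\qquad W_{I\tau}<W_{J\tau}.$$
Let $Z$ be the class of $\tau$. Put $\mathcal T=Z$ if $W$ is symmetric, and $\mathcal T=\{\tau\}$ otherwise. Write $W_{I\mathcal T}=\sum_{\ell\in\mathcal T}W_{I\ell}$. In the symmetric case, $W_{i\ell}=W_{\ell i}$ is constant over $\ell\in Z$ for each $i\notin Z$. So in both cases $W_{I\mathcal T}<W_{J\mathcal T}$.

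Choose $\eta>0$ with $(1+\eta)W_{I\mathcal T}<W_{J\mathcal T}$. Define an unnormalized vector $u$ by
$$u^I=-\frac{1+\eta}{y^I},\qquad u^J=\frac1{y^J},$$
and by zero on the other classes. Since $y\cdot u=-\eta<0$, the class of $z+\theta u$ lies in the interior of $K$ for small $\theta>0$.

Assign $z+\theta u$ to the selectors in $\mathcal T$, and $z$ to all others. This is a configuration because $u\le0$ and $u^Z=0$. Its target has coordinates
$$F^i=z^i+\theta u^i\sum_{\ell\in\mathcal T}W_{i\ell},$$
which are constant on classes. Finally,
$$y\cdot F=h_K(y)+\theta\big(W_{J\mathcal T}-(1+\eta)W_{I\mathcal T}\big)>h_K(y).$$
This proves the claim.

We have $\mathcal T=Z$ if $W$ is symmetric or all classes are singletons. In that case, perturb $u$ slightly so that it is positive on $Z$ and negative on the other classes. The configuration becomes strict, and the strict inequalities above persist. The target stays in $L$, because $\sum_{\ell\in Z}W_{i\ell}=1-\sum_{\ell\notin Z}W_{Z\ell}$ is constant over $i\in Z$.

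Let $\mathcal C$ contain these configurations and all constant configurations over $K$. Let $h_{\mathcal C}$ be the support function of $\operatorname{conv}F(\mathcal C)$, which is continuous because the targets are bounded. Here $M$ is the identity, so the constant configurations give $h_{\mathcal C}\ge h_K$. There are two cases for a unit vector $y$.

- On the compact set where $h_K(y)\ge0$, the claim gives $h_{\mathcal C}>h_K$. Hence $\gamma h_{\mathcal C}>h_K$ throughout this set for all $\gamma$ sufficiently close to one.
- Where $h_K(y)<0$, we have $\gamma h_{\mathcal C}\ge\gamma h_K>h_K$.

Thus (16) holds. Lemma 4 proves Theorem 2(iii), and Proposition 1 completes the proof of (ii). ∎

### C.4 Proof of Corollary 1

At every stage of the test, the vertices of a class have the same neighbors outside it. The classes therefore form a quotient graph that is isomorphic to an induced subgraph of $G$.

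Call two vertices *twins* if they have the same neighbors apart from each other. This is an equivalence relation. An arc $I\to J$ means that every neighbor of $J$ other than $I$ is a neighbor of $I$. Hence $\deg I\ge\deg J$ in the quotient, with equality only for twins. So every directed cycle consists of twins, and any two twins form a cycle.

A graph with at least two vertices and no induced path on four vertices has a pair of twins [18]. If $G$ has no such path, the test therefore continues until one class remains.

Conversely, no two vertices of a four-vertex path are twins within that path. If $G$ contains such an induced path, its vertices stay in distinct classes at every merge. So $W$ is not mergeable, and Theorem 2(iii) gives a trap. ∎

## Appendix D. Deterministic couplings and examples

### D.1 Proof of Theorem 3

Let $v_t=N^t\mathbf 1$, where $\mathbf 1$ is indexed by ordered pairs of distinct indices. Here $F^i=q_{\sigma(i)}^{\varphi(i)}$. Inequality (8) gives $D_{t+1}\le ND_t$, so $D_t\le v_t$.

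For the reverse bound, we prove by induction that each pair $(i,j)$ has a *witness* in $\Phi^t(B)$. This is a vector with its maximum at $i$, its minimum at $j$, and span $v_t(i,j)$. Witnesses exist for $t=0$, and zero is a witness when $i=j$.

If $\sigma(i)=\sigma(j)$, take the constant configuration formed by a witness for $(\varphi(i),\varphi(j))$. Its target is a witness for $(i,j)$ at time $t+1$.

Otherwise, take witnesses $z$ for $(\varphi(i),\sigma(j))$ and $\tilde z$ for $(\sigma(j),\varphi(j))$. Shift both to vanish at $\sigma(j)$, so that $z\ge0\ge\tilde z$. Assign $\tilde z$ to selector $\sigma(j)$ and $z$ to all others. This is a configuration. Its target has $F^i=\max z$ and $F^j=\min\tilde z$, and its other coordinates lie between these. It is the required witness.

Thus $D_t=N^t\mathbf 1$, and (11) identifies $\rho$ with the spectral radius of $N$.

Now suppose that $N$ is irreducible and $\gamma\rho>1$. Take $L$ from Lemma 5, and write $i\sim j$ if $z^i=z^j$ on $L$. Let $i\sim j$ with $i\ne j$. Since $ML\subseteq L$, we have $\varphi(i)\sim\varphi(j)$.

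If $\sigma(i)\ne\sigma(j)$, take any $z\in L$. After a shift and possibly a change of sign, $z^{\sigma(j)}=0\le z^{\sigma(i)}$. Assign $z$ to $\sigma(i)$, zero to $\sigma(j)$, and the better of these two vectors to each other selector. The target lies in $L$, so $z^{\varphi(i)}=F^i=F^j=0$. Hence $\varphi(i)\sim\sigma(j)\sim\varphi(j)$.

The set of pairs of distinct equivalent indices is therefore closed under the transitions of $N$. By irreducibility, it is empty or contains every pair. The latter is impossible because $L\ne\{0\}$. So $L$ separates the selectors, and Lemma 5 gives a trap. ∎

For the example in Section 4.4, the transitions of $N$ are
$$01\to12,\quad12\to\{21,10\},\quad21\to02,\quad02\to10,\quad10\to\{20,01\},\quad20\to01.$$
The matrix is irreducible, and its positive eigenvector gives $\rho^6=(\rho+1)(\rho^2+1)$. This factors as $(\rho^4-\rho^3-1)(\rho^2+\rho+1)=0$.

### D.2 Verification of Table 1

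The first four rows use $W_{ij}=1/(m-1)$ for $j\ne i$. For cross-evaluation, the listed gauge is $(m-1)g$, and (18) applies. For cross-selection, every ordered pair of singletons is an arc. Then (19) with $b_t=0$ gives $\Phi(B)\subseteq B$.

In the last row, $F^i=q_i^i$ and $c_i$ is uniform on the indices other than $i$. Put $T_i=\sum_hq_i^h$. The configuration inequalities read $T_i-q_i^i\ge T_\ell-q_\ell^i$. Fix $j$ and sum them over all $i,\ell\ne j$. This gives
$$(m-1)\sum_{i\ne j}F^i\le\sum_{\ell\ne j}(T_\ell-q_\ell^j)\le(m-1)(T_j-q_j^j).$$
Therefore $\sum_i(F^i-F^j)\le\sum_i(q_j^i-q_j^j)\le\nu(q_j)$. Maximizing over $j$ proves (5) with $\lambda=1$. ∎
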